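# AN ELEMENTARY PROOF OF THE LIMIT LAWS FOR GCV AND RANDOMIZED GCV IN KERNEL REGRESSION

Claude

*Autonomous unpublished manuscript*

Girard (1998) found the limit laws of the bandwidth chosen by randomized generalized cross-validation (GCV) and of the resulting excess error. They show that a fixed number $n_{\rm R}$ of randomized trace estimates inflates the limit law of the excess error by a factor less than $1+1/n_{\rm R}$. We give a short, self-contained proof in the same setting: one-dimensional regression on the quantiles of a known smooth density, with a $C^2$ mean, a compactly supported second-order $C^2$ kernel and a nonvanishing leading bias. The proof compares the values of the criteria rather than their derivatives. It uses no chaining, no high-order moment inequality and no limit theorem beyond Lyapunov's. The iid errors and the simulated noises need only four moments. The laws for ordinary GCV, $C_L$ and cross-validation are obtained along the way.

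*AMS subject classifications.* Primary 62G08, 62G20; secondary 60F05.

*Key words and phrases.* Bandwidth selection, generalized cross-validation, randomized trace, quadratic forms.

**1. Introduction.** Suppose that we observe

$$y_i=m(x_i)+\varepsilon_i,\qquad x_i=F^{-1}\big((i-\tfrac12)/n\big),\qquad i=1,\dots,n,$$

where $F$ has a known density $f$ on $[0,1]$ and the errors are iid with mean $0$ and variance $\sigma^2$. The kernel estimate of $\mathbf m=(m(x_i))$ with bandwidth $h$ is $A_h\mathbf y$, where

$$[A_h]_{ij}=\frac1{nhf(x_i)}K\Big(\frac{x_i-x_j}h\Big).$$

For a weight function $u\ge0$, put $u_i=u(x_i)$, $U=\operatorname{diag}(u_i)$ and $\langle\mathbf a,\mathbf b\rangle_u=\mathbf a^TU\mathbf b$. The loss and the risk are

$$\Delta(h)=n^{-1}\|A_h\mathbf y-\mathbf m\|_u^2,\qquad M(h)=E\Delta(h),$$

and their minimizers are written $\hat h_0$ and $h_0$.

Let $\mathrm{RSS}(h)=n^{-1}\|\mathbf y-A_h\mathbf y\|_u^2$. Three standard criteria for estimating $\hat h_0$ are

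$$
\begin{aligned}
\mathrm{CL}(h)&=\mathrm{RSS}(h)+2\sigma^2n^{-1}\operatorname{tr}UA_h,\\
G(h)&=\mathrm{RSS}(h)\,\Xi\big(\operatorname{tr}UA_h/\operatorname{tr}U\big),\\
\mathrm{CV}(h)&=n^{-1}\sum_iu_i[\mathbf y-A_h\mathbf y]_i^2\,(1-[A_h]_{ii})^{-2}.
\end{aligned}\tag{1.1}
$$

Here $\Xi$ is any function which is continuous near $0$ and satisfies $\Xi(t)=1+2t+O(t^2)$. The first criterion is that of Mallows (1973), and $\Xi(t)=(1-t)^{-2}$ gives the GCV of Craven and Wahba (1979). Girard (1989) replaced the trace by a Monte Carlo estimate [see also Hutchinson (1990)]. With simulated white noise vectors $\mathbf w^1,\dots,\mathbf w^{n_{\rm R}}$, this leads to

$$
\begin{aligned}
\mathrm{RCL}(h)&=\mathrm{RSS}(h)+\frac{2\sigma^2}{n\,n_{\rm R}}\sum_k\langle\mathbf w^k,A_h\mathbf w^k\rangle_u,\\
{}^{\rm R}G(h)&=\mathrm{RSS}(h)\,\Xi\Big(\frac1{n_{\rm R}}\sum_k\frac{\langle\mathbf w^k,A_h\mathbf w^k\rangle_u}{N_k}\Big),
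\end{aligned}\tag{1.2}
$$

where $N_k$ is either $\|\mathbf w^k\|_u^2$ or $\operatorname{tr}U$.

For equispaced designs, limit laws for the standard selectors are due to Rice (1984) and to Härdle, Hall and Marron (1988), cited below as HHM. Girard (1998) extended them to the present design. His main result, Theorem 3.1 there and here, gives the laws for the criteria (1.2). Benhenni, Girard and Louhichi (2022) later treated CL and $G$ under martingale difference errors.

Our purpose is to give a simpler proof of Girard's theorem, under the conditions listed in Sections 2 and 3. The excess error is of order $1/n$, so a perturbation of a criterion which is $o_P(1/n)$ near its minimum cannot affect the limit laws, whether or not the perturbation is smooth. Up to such a perturbation and an additive constant, every criterion above is one and the same deterministic function plus centered quadratic polynomials in the noises. These polynomials are smooth in $h$, so their suprema are bounded by integrals of their derivatives, which a single variance calculation controls.

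Sections 2 and 3 state the results, and Section 4 compares the argument with earlier ones. The Appendix contains the complete proofs.

**2. Assumptions and results for the standard selectors.** We assume the following.

1. The $\varepsilon_i$ are iid with mean $0$, variance $\sigma^2>0$ and a finite fourth moment.
2. $K\in C^2(\mathbb R)$ is even and compactly supported, with $\int K=1$ and $\mu=\int z^2K(z)\,dz>0$.
3. $m$ and $f$ belong to $C^2[0,1]$.
4. $u\ge0$ is $C^1$, its support is a compact subset of $(0,1)$ on which $f>0$, and $u\cdot(mf)''\not\equiv0$.

The last requirement, like $\sigma^2>0$, is implicit in Girard (1998), since it is needed to define $C_0$ below. Put $\gamma=\mu(mf)''/f$ and $L(z)=-zK'(z)$, and let

$$C_1=\sigma^2\int u\int K^2,\qquad C_2=\int u\gamma^2f,\qquad C_0=(C_1/C_2)^{1/5},\qquad C_3=5C_1/C_0^3,$$

$$B^2=4C_0^2\sigma^2\int u^2\gamma^2f,\qquad V(W)=\frac{8\sigma^4}{C_0^3}\int W^2\int u^2,$$

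$$V_1=V(K*K-K*L),\qquad V_2=V(K-L).$$

All minimizations are over $H_n=[n^{-1+\eta},n^{-\eta}]$, where $0<\eta<1/5$ is fixed. Any measurable choice of minimizer is allowed. On the event, of probability tending to $0$, that a criterion is undefined or has no minimizer, the selector may be defined arbitrarily.

THEOREM 2.1. *Under conditions 1–4, let $\hat h$ minimize any one of the criteria* (1.1). *Then, in distribution,*

$$C_3n^{3/10}(\hat h-\hat h_0)\to N(0,B^2+V_2),\qquad n[\Delta(\hat h)-\Delta(\hat h_0)]\to\frac{B^2+V_2}{2C_3}\chi_1^2.$$

*The same holds with $h_0$ and $V_1$ in place of $\hat h$ and $V_2$. Any two of the selectors defined by* (1.1) *differ by $o_P(n^{-3/10})$, and their losses differ by $o_P(n^{-1})$.*

**3. The randomized selectors.** For the criteria (1.2) we add one condition.

5. The number $n_{\rm R}$ is fixed, and $\boldsymbol\varepsilon,\mathbf w^1,\dots,\mathbf w^{n_{\rm R}}$ are independent. Each $\mathbf w^k$ has iid components with mean $0$, variance $1$ and a finite fourth moment.

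THEOREM 3.1. *Under conditions 1–5, let $\hat h_{\rm R}$ minimize* RCL *or ${}^{\rm R}G$, and put $\Sigma^2=B^2+(1+1/n_{\rm R})V_2$. Then, in distribution,*

$$C_3n^{3/10}(\hat h_{\rm R}-\hat h_0)\to N(0,\Sigma^2),\qquad n[\Delta(\hat h_{\rm R})-\Delta(\hat h_0)]\to\frac{\Sigma^2}{2C_3}\chi_1^2.$$

Randomization therefore multiplies the limiting excess error by

$$1+\frac1{n_{\rm R}}\,\frac{V_2}{B^2+V_2}<1+\frac1{n_{\rm R}}.$$

REMARK 3.1. The conclusions are those of Theorems 2.1 and 3.1 of Girard (1998). The hypotheses are weaker: that paper also requires moments of all orders, a Hölder continuous $K''$ and a bounded $\Xi''$ near $0$. We do not consider its separate theorem on partial cross-validation.

**4. Comparison with earlier proofs.** The proof of HHM, as extended by Girard (1998), takes consistency of the selectors from the uniform approximations of Härdle and Marron (1985). It then linearizes the equation obtained by setting the derivative of the criterion to zero. This calls for expansions of $G'$, $\mathrm{CV}'$ and ${}^{\rm R}G'$, moment bounds of all orders from Whittle (1960), a partitioning argument, a preliminary polynomial rate for each selector, and uniform control of $\Delta''$. Normality comes from the theorem of de Jong (1987).

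Benhenni, Girard and Louhichi (2022) also linearize the derivative, using chaining and a martingale central limit theorem. They assume a moment of order greater than 16 and an equispaced design, and they minimize over an interval $[an^{-1/5},bn^{-1/5}]$. Their errors may be dependent, a case which our proof does not cover.

In the proof below, none of the criteria (1.1) or (1.2) is differentiated. One expansion of their values, valid on all of $H_n$, gives consistency, the rate, the linearization and the excess error (Lemmas 2 and 3). Working with values also lets us replace the discrete bias by an integral at the outset, so no Riemann sum involving $K''$ has to be approximated. Uniformity in $h$ comes from the fundamental theorem of calculus (Lemma 1), and normality from a sum of independent variables (Lemma 4).

Several ingredients are borrowed. The decomposition into the processes $D$ and $\delta$ follows HHM. The use of band matrices, the variance calculations and the representation of the randomization error by independent quadratic forms are as in Girard (1998). Bounding a supremum by the integral of a derivative is the one-dimensional Sobolev inequality. Locating a minimizer by completing a square is standard in M-estimation [see Pollard (1985)], and cutting a dependent sum into blocks goes back to Bernstein (1927). Our contribution is to show that these devices suffice.

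## APPENDIX

Throughout, $n$ is large and $C$ is a generic constant. Put

$$r=r(h)=(nh)^{-1}+h^4,\qquad h_*=C_0n^{-1/5}.$$

Unless another range is given, order symbols are uniform in $h\in H_n$ and in the indices. For instance, $X=O_P(r)$ means $\sup_{H_n}|X|/r=O_P(1)$. Note that $r=o(1)$, and that $(nh)^{-1}$, $h^2$ and $n^{-1/2}$ are all $O(r^{1/2})$. A dot denotes $h\,\partial/\partial h$.

Rows of $A_h$ with $u_i=0$ enter no criterion, and we set them to zero. Functions such as $u/f$ and $u\gamma$ are taken to be zero off the support of $u$.

*Sums and integrals.* The empirical distribution function of the design is within $1/(2n)$ of $F$. Hence $n^{-1}\sum\psi(x_j)\to\int\psi f$ for continuous $\psi$, and integration by parts bounds the error by $n^{-1}\int|\psi'|$ when $\psi$ is $C^1$. In particular, for compactly supported $W\in C^1$ and $x\in\operatorname{supp}u$,

$$\frac1{nh}\sum_jW\Big(\frac{x_j-x}h\Big)=\int W(z)f(x+hz)\,dz+O\Big(\frac1{nh}\Big).\tag{A.1}$$

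For even $W$ the integral is $f(x)\int W+O(h^2)$. Taking $W=K^2$, and then $\psi=u/f$, we obtain

$$\frac{\sigma^2}n\operatorname{tr}A_h^TUA_h=\frac{\sigma^2}{nh}\Big\{\frac1n\sum_i\frac{u_i}{f(x_i)}\int K^2+O(r^{1/2})\Big\}=\frac{C_1}{nh}+O(r^{3/2}).\tag{A.2}$$

*The bias.* Define $\boldsymbol\beta_h$ by $\beta_{h,i}=0$ if $u_i=0$, and otherwise by

$$\beta_{h,i}=\frac1{f(x_i)}\int K(z)\,(mf)(x_i+hz)\,dz-m(x_i).$$

For $u_i>0$, the quantity $f(x_i)[A_h\mathbf m]_i$ is the midpoint rule, with mesh $1/n$, for the integral over $(0,1)$ of

$$t\mapsto h^{-1}K\big((x_i-F^{-1}(t))/h\big)\,m(F^{-1}(t)).$$

Since $f$ is bounded below near the support of $u$, this function is $C^2$ with second derivative $O(h^{-3})$. It vanishes outside $O(nh)$ cells, and each cell contributes an error $O(n^{-3}h^{-3})$. Thus

$$[A_h\mathbf m-\mathbf m]_i=\beta_{h,i}+O(r^2)\qquad(u_i>0).\tag{A.3}$$

Both $\beta_{h,i}$ and its first derivative in $h$ vanish at $h=0$. Its second derivative is $f(x_i)^{-1}\int z^2K(z)(mf)''(x_i+hz)\,dz$. By uniform continuity of $(mf)''$, for $u_i>0$,

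$$\beta''_{h,i}=\gamma(x_i)+o(1),\qquad\beta'_{h,i}=h\{\gamma(x_i)+o(1)\},\qquad\beta_{h,i}=\tfrac12h^2\{\gamma(x_i)+o(1)\}.\tag{A.4}$$

The deterministic part of every criterion will be

$$\bar M(h)=\frac{C_1}{nh}+n^{-1}\|\boldsymbol\beta_h\|_u^2.$$

Let $\phi(\theta)=C_1/\theta+C_2\theta^4/4$. This function is strictly convex on $(0,\infty)$, its minimum is at $C_0$, and $\phi''(C_0)=C_3$. From (A.4) and $n^{-1}\sum u_i\gamma(x_i)^2\to C_2$, we get

$$\bar M(h)=(1+o(1))\,n^{-4/5}\phi(n^{1/5}h),\qquad\bar M''(h)=(1+o(1))\,n^{-2/5}\phi''(n^{1/5}h).\tag{A.5}$$

In particular, $\bar M/r$ is bounded away from $0$ and $\infty$.

*The random terms.* Let $\boldsymbol\xi$ stand for any of $\boldsymbol\varepsilon,\sigma\mathbf w^1,\dots,\sigma\mathbf w^{n_{\rm R}}$. For a matrix $Q$ and a vector $\mathbf a$, write

$$T_{\boldsymbol\xi}(Q,\mathbf a)=n^{-1}\big(\boldsymbol\xi^TQ\boldsymbol\xi-\sigma^2\operatorname{tr}Q+\mathbf a^T\boldsymbol\xi\big),$$

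and define

$$
\begin{aligned}
D(h)&=T_{\boldsymbol\varepsilon}(A_h^TUA_h,\,2A_h^TU\boldsymbol\beta_h),\\
\delta(h)&=-2T_{\boldsymbol\varepsilon}(UA_h,\,U\boldsymbol\beta_h),\\
\rho(h)&=\frac2{n_{\rm R}}\sum_kT_{\sigma\mathbf w^k}(UA_h,\,0).
\end{aligned}
$$

Call a matrix *banded* if its entries are $O(1/(nh))$ and vanish for $|i-j|>Cnh$. Sums, transposes and products of banded matrices are banded. A banded matrix maps a vector with entries $O(h^2)$ to another such vector.

LEMMA 1. *Let $Z$ be a fixed linear combination of $D$, $\delta$ and $\rho$. Then $Z=o_P(r)$ and $Z'(h_*)=O_P(n^{-7/10})$. Moreover, for any positive numbers $\tau_n\to0$,*

$$\sup_{|h/h_*-1|\le\tau_n}|Z'(h)-Z'(h_*)|=o_P(n^{-7/10}).$$

PROOF. Let $\nu\in\{0,1,2\}$. The matrix $h^\nu\partial_h^\nu A_h$ is banded, because $K$ is $C^2$ with compact support and $|i-j|\le n|x_i-x_j|\sup f$. By (A.4), $h^\nu\partial_h^\nu\boldsymbol\beta_h$ has entries $O(h^2)$. By Leibniz's rule, $h^\nu Z^{(\nu)}(h)$ is therefore a finite sum of terms $T_{\boldsymbol\xi}(Q,\mathbf a)$ with $Q$ banded and $a_i=O(h^2)$. For such a term,

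$$\operatorname{var}(\boldsymbol\xi^TQ\boldsymbol\xi)=\operatorname{var}(\xi_1^2)\sum_iQ_{ii}^2+\sigma^4\sum_{i<j}(Q_{ij}+Q_{ji})^2\le C/h,$$

and $\operatorname{var}(\mathbf a^T\boldsymbol\xi)\le Cnh^4$. So $ET_{\boldsymbol\xi}(Q,\mathbf a)^2\le Cr/n\le Chr^2$, and

$$E|Z^{(\nu)}(h)|\le Ch^{1/2-\nu}r(h).\tag{A.6}$$

Since $|r'|\le4r/h$, this gives $E|(Z/r)'|\le Ch^{-1/2}$. Integrating from the right endpoint of $H_n$,

$$E\sup_{H_n}|Z/r|\le Cn^{-\eta/2}+C\int_0^{n^{-\eta}}h^{-1/2}\,dh\to0.$$

The second assertion is (A.6) with $\nu=1$. Finally, the supremum in the third assertion is at most the integral of $|Z''|$ over an interval of length $2\tau_nh_*$. By (A.6) its expectation is $O(\tau_nn^{-7/10})$. □

Write $X\simeq Y$ when $X-Y=O_P(r^{3/2})$. For $h$ of order $n^{-1/5}$ such an error is $O_P(n^{-6/5})$, hence $o_P(1/n)$. Let $S=n^{-1}\|\boldsymbol\varepsilon\|_u^2$, which does not depend on $h$.

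LEMMA 2. *We have $M\simeq\bar M$, $\Delta\simeq\bar M+D$ and*

$$\mathrm{CV}\simeq G\simeq\mathrm{CL}\simeq S+\bar M+D+\delta,\qquad{}^{\rm R}G\simeq\mathrm{RCL}\simeq S+\bar M+D+\delta+\rho.$$

PROOF. Put $\mathbf e=A_h\boldsymbol\varepsilon+\boldsymbol\beta_h$. The mean of $n^{-1}\|\mathbf e\|_u^2$ is $\bar M+O(r^{3/2})$ by (A.2), and its centered part is exactly $D$. In particular it is $O_P(r)$, by Lemma 1. By (A.3), $A_h\mathbf y-\mathbf m$ differs from $\mathbf e$ by a nonrandom $O(r^2)$ in each coordinate with $u_i>0$. The Cauchy–Schwarz inequality now gives the claims for $M$ and $\Delta$, and also

$$\mathrm{RSS}=S+\Delta-2n^{-1}\langle\boldsymbol\varepsilon,A_h\mathbf y-\mathbf m\rangle_u\simeq S+\Delta+\delta-2\sigma^2n^{-1}\operatorname{tr}UA_h.$$

This proves the claims for CL and for $\mathrm{RCL}=\mathrm{CL}+\rho$. As $n^{-1}\operatorname{tr}UA_h=O(r)$, it also shows that $\mathrm{RSS}=S+O_P(r)$.

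Next let $t_k=n^{-1}\langle\mathbf w^k,A_h\mathbf w^k\rangle_u$. Lemma 1, applied with the single vector $\mathbf w^k$, gives $t_k=O_P(r)$. By Chebyshev's inequality, $S/\sigma^2$ and $N_k/n$ both equal $n^{-1}\operatorname{tr}U+O_P(n^{-1/2})$, and $n^{-1}\operatorname{tr}U\to\int uf>0$. Hence $n\,\mathrm{RSS}/N_k=\sigma^2+O_P(r^{1/2})$, and

$${}^{\rm R}G=\mathrm{RSS}+\frac2{n_{\rm R}}\sum_k\frac{n\,\mathrm{RSS}}{N_k}\,t_k+O_P(r^2)\simeq\mathrm{RSS}+\frac{2\sigma^2}{n_{\rm R}}\sum_kt_k=\mathrm{RCL}.$$

With $t_k=n^{-1}\operatorname{tr}UA_h$ and $N_k=\operatorname{tr}U$, the same line reads $G\simeq\mathrm{CL}$.

Finally, $[A_h]_{ii}=O(r)$, so

$$\mathrm{CV}\simeq\mathrm{RSS}+\frac{2K(0)}{nh}\cdot\frac1n\sum_i\frac{u_i}{f(x_i)}[\mathbf y-A_h\mathbf y]_i^2.$$

Replacing the squared residuals by $\varepsilon_i^2$ changes the last average by at most $C\{\Delta+(S\Delta)^{1/2}\}=O_P(r^{1/2})$. Replacing $\varepsilon_i^2$ by $\sigma^2$ then changes it by $O_P(n^{-1/2})$. Thus $\mathrm{CV}\simeq\mathrm{CL}$. □

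Fix a minimizer $\bar h$ of $\bar M$ over $H_n$.

LEMMA 3. *Suppose that $X\simeq c_n+\bar M+Z$, where $Z$ is as in Lemma 1 and the random variable $c_n$ does not depend on $h$. If $\hat h_X$ minimizes $X$ over $H_n$, then*

$$C_3n^{3/10}(\hat h_X-\bar h)=-n^{7/10}Z'(h_*)+o_P(1)=O_P(1).\tag{A.7}$$

*Moreover, for any random $\tilde h=\bar h+O_P(n^{-3/10})$,*

$$n[X(\tilde h)-X(\hat h_X)]=\tfrac12C_3n^{3/5}(\tilde h-\hat h_X)^2+o_P(1).\tag{A.8}$$

PROOF. By Lemma 1 and (A.5), $X(h)-c_n=(1+o_P(1))n^{-4/5}\phi(n^{1/5}h)$ on $H_n$. The inequality $X(\hat h_X)\le X(h_*)$ gives $\phi(n^{1/5}\hat h_X)\le\phi(C_0)+o_P(1)$, so $\hat h_X/h_*\to1$ in probability. Taking $X=\bar M$ shows that $\bar h/h_*\to1$. Thus $\bar h$ is interior to $H_n$ and $\bar M'(\bar h)=0$.

Let $J_n=\{h:|h/h_*-1|\le\tau_n\}$. Choose $\tau_n\to0$ so slowly that $P(\hat h_X\in J_n)\to1$ and $\tau_n\ge|\bar h/h_*-1|+n^{-1/20}$. Then any point $\bar h+O_P(n^{-3/10})$ also lies in $J_n$ with probability tending to $1$.

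Write $h=\bar h+n^{-3/10}s$ and $\zeta=n^{7/10}Z'(h_*)=O_P(1)$. Apply Taylor's formula to $\bar M$ and the mean value theorem to $Z$. By (A.5) and Lemma 1, uniformly over $J_n$,

$$n[X(h)-X(\bar h)]=\{\tfrac12C_3+o(1)\}s^2+\{\zeta+o_P(1)\}s+O_P(n^{-1/5}).$$

At $h=\hat h_X$ the left side is at most $0$, so the corresponding value $\hat s$ is $O_P(1)$. For any $s=O_P(1)$ the right side equals

$$\tfrac12C_3(s+\zeta/C_3)^2-\zeta^2/(2C_3)+o_P(1).\tag{A.9}$$

Its value at $\hat s$ cannot exceed its value at $-\zeta/C_3$. Hence $\hat s=-\zeta/C_3+o_P(1)$, which is (A.7). Subtracting the values of (A.9) at $\tilde h$ and at $\hat h_X$ gives (A.8). □

It remains to find limit laws at the single bandwidth $h_*$.

LEMMA 4. *Let $h=h_*$, let $\lambda$ be a constant, and let $W\in C^1$ be even and compactly supported. Suppose that $Q$ is banded and that*

$$nhQ_{ij}=\frac uf(x_i)\,W\Big(\frac{x_i-x_j}h\Big)+o(1),\qquad h^{-2}a_i=\lambda\,(u\gamma)(x_i)+o(1).$$

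*Then $2n^{7/10}h^{-1}T_{\boldsymbol\xi}(Q,\mathbf a)\to N(0,\lambda^2B^2+V(W))$ in distribution.*

PROOF. With $\kappa=2C_0^{-1}n^{-1/10}$, the variable in question is

$$\sum_ip_i\xi_i+\sum_{i<j}q_{ij}\xi_i\xi_j+\kappa\sum_iQ_{ii}(\xi_i^2-\sigma^2),$$

where $p_i=\kappa a_i=O(n^{-1/2})$ and $q_{ij}=\kappa(Q_{ij}+Q_{ji})=O(n^{-9/10})$. Also $q_{ij}=0$ for $|i-j|>Cn^{4/5}$. The third sum has variance $O(n^{-4/5})$ and may be dropped.

The first two sums are uncorrelated. The variance of the first is

$$\sigma^2\sum_ip_i^2=4C_0^2\sigma^2\lambda^2\,\frac1n\sum_i(u\gamma)(x_i)^2+o(1)\to\lambda^2B^2.$$

Since $W$ is even and $u/f$ is uniformly continuous, $Q_{ji}=Q_{ij}+o(1/(nh))$. So, by (A.1), the variance of the second is

$$\sigma^4\sum_{i<j}q_{ij}^2=\frac{8\sigma^4}{C_0^3}\cdot\frac1n\sum_i\Big(\frac uf(x_i)\Big)^2\frac1{nh}\sum_jW^2\Big(\frac{x_i-x_j}h\Big)+o(1)\to V(W).$$

Cut $\{1,\dots,n\}$ into $O(n^{1/6})$ consecutive blocks of length $\ell=\lceil n^{5/6}\rceil$, the last possibly shorter. Each boundary between blocks separates $O(n^{8/5})$ pairs with $q_{ij}\ne0$. The terms that join different blocks thus have total variance $O(n^{1/6+8/5-9/5})=O(n^{-1/30})$, and they too may be dropped. What remains is a sum of independent centered variables $Y_b$, one for each block, whose variance tends to $\lambda^2B^2+V(W)$.

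Expand the fourth powers of the linear part and of the quadratic part of $Y_b$. A monomial has mean zero unless each of its indices occurs at least twice. This leaves $O(\ell^2)$ and $O(\ell^4)$ monomials, respectively. No index occurs more than four times, so their means are bounded. Therefore

$$\sum_bEY_b^4\le Cn^{1/6}\big(\ell^2n^{-2}+\ell^4n^{-18/5}\big)=O(n^{-1/10}),$$

and Lyapunov's central limit theorem applies. □

PROOF OF THEOREM 3.1. By Lemma 2, we may apply (A.7) to $\Delta$ with $Z=D$, and to the randomized criterion with $Z=D+\delta+\rho$. On subtracting, $\bar h$ and $D$ cancel:

$$C_3n^{3/10}(\hat h_{\rm R}-\hat h_0)=-n^{7/10}\{\delta'(h_*)+\rho'(h_*)\}+o_P(1).$$

At $h=h_*$,

$$-\delta'-\rho'=\frac2hT_{\boldsymbol\varepsilon}(U\dot A_h,U\dot{\boldsymbol\beta}_h)-\frac1{n_{\rm R}}\sum_k\frac2hT_{\sigma\mathbf w^k}(U\dot A_h,0).$$

The matrix $\dot A_h$ is $A_h$ with $K$ replaced by $L-K$, and (A.4) gives $u_i\dot\beta_{h,i}=h^2\{(u\gamma)(x_i)+o(1)\}$. So Lemma 4 applies to every term with $W=L-K$, taking $\lambda=1$ for the first and $\lambda=0$ for the others. The terms are independent. The limit is therefore centered normal with variance

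$$B^2+V_2+n_{\rm R}\cdot V_2/n_{\rm R}^2=\Sigma^2.$$

Now (A.8), with $X=\Delta$ and $\tilde h=\hat h_{\rm R}$, gives

$$n[\Delta(\hat h_{\rm R})-\Delta(\hat h_0)]=\frac1{2C_3}\big\{C_3n^{3/10}(\hat h_{\rm R}-\hat h_0)\big\}^2+o_P(1),$$

and the chi-squared limit follows. □

PROOF OF THEOREM 2.1. For $\hat h$, repeat the preceding proof without $\rho$. All the criteria (1.1) have the same $Z=D+\delta$, so (A.7) and (A.8) also give the assertion about two selectors.

For $h_0$ we have $Z=0$, so that $C_3n^{3/10}(h_0-\hat h_0)=n^{7/10}D'(h_*)+o_P(1)$. At $h=h_*$, $D'=2h^{-1}T_{\boldsymbol\varepsilon}(Q,\mathbf a)$ with

$$Q=A_h^TU\dot A_h,\qquad\mathbf a=A_h^TU\dot{\boldsymbol\beta}_h+\dot A_h^TU\boldsymbol\beta_h.$$

If $g$ is continuous and vanishes off the support of $u$, then uniform continuity and (A.1) give

$$\frac1{nh}\sum_lg(x_l)\,W\Big(\frac{x_l-x_i}h\Big)=(gf)(x_i)\int W+o(1),$$

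uniformly over functions $W$ that are bounded in $C^1$ and supported in a fixed interval. Taking $g=u/f^2$ and $W(z)=K(z)\,(L-K)(z+(x_i-x_j)/h)$ yields

$$nhQ_{ij}=\frac uf(x_i)\,(K*L-K*K)\Big(\frac{x_i-x_j}h\Big)+o(1).$$

Next take $g=u\gamma/f$, first with $W=K$ and then with $W=L-K$. Since $\int K=1$ and $\int(L-K)=0$, (A.4) yields $h^{-2}a_i=(u\gamma)(x_i)+o(1)$. Lemma 4 gives the limit $N(0,B^2+V_1)$, and (A.8) gives the law of the excess error. □

REMARK A.1. Girard (1998) also mentions a periodic version, with a circulant kernel and $u\equiv1$. If $m$ and $f>0$ are $C^2$ on the circle and $(mf)''\not\equiv0$, the proofs apply with $x_i-x_j$ read modulo $1$ and $i-j$ modulo $n$. The only change is one more boundary between blocks in Lemma 4.
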